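\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Acl}{A_\text{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}
\title{\LARGE \bf The Worst-Case Number of Anchors\\ in a Wasserstein Ambiguity Tube}
\author{Claude}
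\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wasserstein ambiguity tube can cover an infinite horizon with finite memory by reusing a few stored distributions, which we call \emph{anchors}, as the centers of all its balls. We determine how many anchors this takes in the worst case. Consider stable linear systems with i.i.d.\ disturbances of finite variance and an $l$-dimensional output. Let $\sigma$ bound both the stationary standard deviation of the output and the length of its transient. We prove that, for a tube of $1$-Wasserstein radius $\varepsilon\le\sigma$, the worst-case number of anchors is $(\sigma/\varepsilon)^{2-2^{-l}}$, up to constants that depend only on $l$. The exponent is $3/2$ on a line, $7/4$ in the plane and $15/8$ in space. The lower bound holds with unlimited data, and is attained by slowly settling systems with $O(l\log(2\sigma/\varepsilon))$ states. The upper bound does not depend on the state dimension or the stability margin. It follows from a sharp packing bound for the laws of partial sums of independent random vectors. A greedy pruning step achieves it from any sound finitely anchored tube, while increasing the radius by a factor of at most four.
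\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{planner} that enforces chance constraints needs a description of the robot's tracking error at every time step. When the disturbance law is unknown, one such description is an \emph{ambiguity tube}: a sequence of Wasserstein balls, learned from data, that contain the error distributions. The radius of the balls determines how much clearance the planner must keep from obstacles. The center of each ball is a cloud of atoms that has to be clustered and stored. Since the length of the plan is not known beforehand, a separate center for each time step is not an option.

Gracia, Ho, Laurenti and Lahijanian \cite{gracia} resolve this by learning centers at $J$ time steps only. Every other time step borrows one of these centers and pays for the mismatch with a larger radius. They also project the error onto the $l$ coordinates that a constraint involves, such as the position in the workspace. The number $J$ governs the memory of their planner and the number of confidence regions it precomputes. Their analysis gives a sufficient radius for a given choice of time steps. It leaves open how small $J$ can be for a given radius.

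In this work, we settle that question in the worst case over stable linear systems with i.i.d.\ disturbances of finite variance. Let $\sigma$ bound the stationary standard deviation and the transient of the projected error, and let $\varepsilon\le\sigma$ be the radius. The Gaussian case suggests that $\sigma/\varepsilon$ centers are needed, whereas a variance argument shows that $(\sigma/\varepsilon)^2$ are enough. The correct order is
\begin{equation}\label{eq:alpha}
(\sigma/\varepsilon)^{\alpha},\qquad \alpha:=2-2^{-l}.
\end{equation}
The reason is arithmetic. A sum of disturbances can concentrate on a lattice, and this lattice can slide while the mean stays fixed. With suitably chosen spacings, the $l$ coordinates then record time like the wheels of an odometer. Our main technical result is that no disturbance law records time more efficiently.

The contributions of this paper are four-fold:
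\begin{itemize}
\item Explicit stable systems for which every sound tube needs the number of centers in \eqref{eq:alpha}, however it is learned (Theorem~\ref{thm:lower}).
\item A matching upper bound, with no logarithmic loss, for sums of independent random vectors of bounded total variance (Theorem~\ref{thm:packing}).
\item A pruning algorithm that attains this order without knowledge of the disturbance law (Theorem~\ref{thm:prune}).
\item A proof that the radius formula of \cite{gracia} admits no bound on $J$ in terms of $\sigma/\varepsilon$, and that assigning each center to an interval of time cannot improve on the exponent $2$ (Section~\ref{sec:comparison}).
\end{itemize}

\subsection{Related Work}

The propagation of Wasserstein ambiguity sets through linear dynamics is studied in \cite{aolaritei,boskos}. The closest work is \cite{gracia}, from which we take the model, the reuse of centers and the lower-dimensional tubes. Two other costs of a tube are well understood. The number of samples per ball is governed by the convergence of empirical measures \cite{fournier}, and can be reduced under structural assumptions \cite{chaouach}. The number of atoms per center is the subject of scenario reduction \cite{scenario}. These results concern one distribution at a time.

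The number of centers is instead a covering number of the whole trajectory of distributions. For the set of all laws on a cube, the covering number is exponential in a power of $1/\varepsilon$ \cite{kloeckner}. For partial sums of independent vectors, orthogonality of the increments gives the exponent $2$, which we regard as folklore. We know of no earlier general upper bound with a smaller exponent, and of no lower bound with an exponent above $1$ in fixed dimension.

Lattice effects are classical in the $1$-Wasserstein central limit theorem \cite{esseen}, and the closeness of successive convolution powers in the Kolmogorov distance is treated in \cite{arak}. Our upper bound uses the principle that a convolution which adds little entropy acts almost as a translation. This principle goes back to \cite{kv} and is used quantitatively in \cite{bdky,hochman}. Almost-periods of convolutions \cite{croot} and Ruzsa's covering argument \cite{taovu} come from additive combinatorics. What we add is a way of collecting almost-periods one dimension at a time, with thresholds that square at each step.

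\section{Preliminaries}

\subsection{Basic Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\delta_x$ for the Dirac measure at $x$, and $*$ for convolution. Random variables are set in bold. The density of $\mathcal N(0,r^2I_l)$ is $\gamma_r$, and $\partial_a:=a\cdot\nabla$. The $1$-Wasserstein distance is $\W$, and $\mathbb B(P,\varepsilon)$ is the closed ball that it defines. By Kantorovich duality, $\W(P,P')$ is the supremum of $\int f\,d(P-P')$ over $1$-Lipschitz functions $f$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $l$ and may change from line to line.

\subsection{Entropy Inequalities}

Let $h(u):=-\int u\log u$ be the differential entropy of a density on $\reals^l$. We apply it only to bounded densities with finite second moment, for which it is finite. We use the following standard facts \cite{cover}. Convolution with a probability measure does not decrease $h$. An isotropic Gaussian maximizes $h$ for a given second moment. The relative entropy of $u$ with respect to $u'$ is at least $\frac12\|u-u'\|_1^2$ (Pinsker's inequality). Finally, the data processing inequality gives
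\begin{equation}\label{eq:dp}
h(\mu*u*\mu')-h(u*\mu')\le h(\mu*u)-h(u)
\end{equation}
for probability measures $\mu,\mu'$ with finite second moments.

For a smooth density $u$, the Gagliardo--Nirenberg--Sobolev inequality \cite{evans} states that $\|u\|_{l/(l-1)}\le C\|\nabla u\|_1$, with the supremum norm on the left if $l=1$. Jensen's inequality gives $-h(u)\le l\log\|u\|_{l/(l-1)}$. Hence
\begin{equation}\label{eq:sobolev}
h(u)\ge-l\log\big(C\|\nabla u\|_1\big).
\end{equation}

\section{Problem Formulation}

As in \cite{gracia}, the tracking error obeys
\begin{equation}\label{eq:system}
\be_{t+1}=\Acl\be_t+G\bw_t ,
\end{equation}
where $\Acl\in\reals^{n\times n}$ has spectral radius below one. The disturbances $\bw_t$ are i.i.d.\ with finite variance, and independent of the integrable initial error $\be_0$. This includes the bounded laws considered in \cite{gracia}. A matrix $M\in\reals^{l\times n}$ selects the output, and $Q_t$ denotes the law of $M\be_t$.

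Reversing the order of the disturbances shows that $Q_t$ is also the law of $\bz_t+\bS_t$, where
\begin{align*}
\bz_t&:=M\Acl^t\be_0+\textstyle\sum_{k<t}M\Acl^kG\,\E\bw_0,\\
\bS_t&:=\textstyle\sum_{k<t}\bY_k,\qquad \bY_k:=M\Acl^kG(\bw_k-\E\bw_0).
\end{align*}
We say that the system has \emph{spread at most $\sigma$} if
\begin{equation}\label{eq:spread}
\sum_{k\ge0}\E\|\bY_k\|^2\le\sigma^2,\qquad
\sum_{t\ge0}\E\|\bz_{t+1}-\bz_t\|\le\sigma .
\end{equation}
The first sum is the stationary variance of the output. The second is the length of the transient, and vanishes if $\be_0=0$ and the disturbances are centered. Both sums are finite by stability.

\begin{definition}[Tubes and Anchors]
A \emph{tube} is a sequence $(\mathbb B(\widehat P_t,\varepsilon_t))_{t\in\naturals_0}$. Its \emph{radius} is $\sup_t\varepsilon_t$, and its \emph{anchors} are the distinct measures among the $\widehat P_t$. It is \emph{sound} if $Q_t\in\mathbb B(\widehat P_t,\varepsilon_t)$ for all $t$.
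\end{definition}

\begin{problem}[Number of Anchors]\label{problem}
Given $0<\varepsilon\le\sigma$, find the least number $J_l(\sigma,\varepsilon)$ with the following property: every System~\eqref{eq:system} with an $l$-dimensional output and spread at most $\sigma$, of any state dimension, has a sound tube of radius at most $\varepsilon$ with at most $J_l(\sigma,\varepsilon)$ anchors.
\end{problem}

We call a set of times \emph{$\varepsilon$-separated} if $\W(Q_t,Q_{t'})>\varepsilon$ for all distinct $t,t'$ in it.

\paragraph*{Overview of the Approach}
Section~\ref{sec:lower} builds a system with a large separated set, which forces many anchors. Section~\ref{sec:upper} bounds the size of every separated set. Section~\ref{sec:algorithm} turns this bound into an algorithm and answers Problem~\ref{problem}. Section~\ref{sec:comparison} compares the answer with simpler rules. The proofs are collected in the Appendix.

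\begin{remark}[Scope]
Problem~\ref{problem} asks for a bound that is uniform in the stability margin. For one fixed system, $Q_t$ converges geometrically, so $O(\log(1/\varepsilon))$ anchors suffice, with a constant that grows with the number of steps the system takes to settle. Also, the number of anchors measures memory only for tubes that look their centers up, as in \cite{gracia}. It does not limit methods that compute a new center at each query.
\end{remark}

\section{Systems That Need Many Anchors}\label{sec:lower}

We first construct a random walk whose laws are all far apart, and then reproduce it with a stable system.

\subsection{An Odometer Made of Disturbances}

Fix an integer $m\ge2$ and define
\[
\lambda:=m^{-2^l},\qquad T_i:=m^{2^i-1},\qquad T:=T_{l+1}=\lambda^{-\alpha}.
\]
For $1\le i\le l$, let $\Delta_i:=\lambda T_i/T_{i-1}$. These choices give
\begin{equation}\label{eq:odometer}
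\Delta_i^2/T_i=1/T,\qquad T_l/T=\lambda .
\end{equation}
Let $\bw\in\reals^l$ have coordinates $\Delta_i(\boldsymbol B_i-1/T_i)$, where the $\boldsymbol B_i$ are independent Bernoulli variables with means $1/T_i$.

\begin{lemma}[Odometer]\label{lem:odometer}
The vector $\bw$ is centered, and $\E\|\bw\|^2\le l/T$. If $\pi_t$ is the law of a sum of $t$ independent copies of $\bw$, then $\W(\pi_t,\pi_{t'})\ge\lambda/24$ for all $0\le t<t'\le T$.
\end{lemma}

Coordinate $i$ lives on a lattice that slides by one spacing every $T_i$ steps. During one such revolution, the lattice of coordinate $i+1$ advances by exactly $\lambda$. During one revolution of the last lattice, the variance grows by about $\lambda$, so the variance serves as the final wheel.

\subsection{Realization by a Stable System}

\begin{lemma}[Realization]\label{lem:realization}
Let $\bw\in\reals^l$ be any centered vector with $\E\|\bw\|^2\le l/T$, where $T\in\naturals$, and let $\pi_t$ be the law of a sum of $t$ independent copies. For every integer $1\le q\le T$ and every $\chi\in(0,1)$, there is a System~\eqref{eq:system} with $lq$ states, $\be_0=0$ and disturbances distributed as $\bw$, whose spread is at most $\sqrt{el}\,\chi^{-1/(2q)}$ and which satisfies $\W(Q_t,\pi_t)\le\sqrt l\,\chi$ for all $t\le T$.
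\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0<\varepsilon\le\sigma$, and let $q\ge1$ be an integer. There is a System~\eqref{eq:system} with at most $lq$ states, spread at most $\sigma$, $\be_0=0$ and centered, finitely supported disturbances, for which every sound tube of radius at most $\varepsilon$ has at least
\[
c\,(\sigma/\varepsilon)^{\alpha\cdot 2q/(2q+1)}
\]
anchors. For $q\ge\log(\sigma/\varepsilon)$, this is at least $(c/e)(\sigma/\varepsilon)^\alpha$.
\end{theorem}

The theorem concerns the true laws, so it applies to a learned tube whenever that tube is sound. With four states and a planar output, the dimensions of the first benchmark in \cite{gracia}, it gives the exponent $7/5$.

\begin{remark}[Translated Anchors]
Translating an anchor by a time-dependent vector does not help. All the laws $Q_t$ in Theorem~\ref{thm:lower} are centered. If two of them lie within $\varepsilon/2$ of translates of one anchor, the two translations differ by at most $\varepsilon$. The laws are then within $2\varepsilon$ of each other, which the construction excludes up to time $T$.
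\end{remark}

\section{Packing the Laws of Independent Sums}\label{sec:upper}

The upper bound uses only independence and \eqref{eq:spread}.

\begin{theorem}[Packing Bound]\label{thm:packing}
Let $\bY_0,\bY_1,\dots$ be independent centered vectors in $\reals^l$, and let $(\bz_t)$ be an integrable process independent of them, such that \eqref{eq:spread} holds. Let $Q_t$ be the law of $\bz_t+\sum_{k<t}\bY_k$. For $0<\varepsilon\le\sigma$, every $\varepsilon$-separated set of times has at most $C(\sigma/\varepsilon)^{\alpha}$ elements.
\end{theorem}

Over a short stretch of time, we show that the coarse shape of the law stays fixed while its fine structure is translated. The translation can be large only along directions in which the law is almost periodic. Along those directions, it matters only modulo the periods. The lemmas below make this precise. In them, $\sigma=1$, $\varepsilon$ is small enough in terms of $l$, and $\mu_t$ is the law of $\bS_t=\sum_{k<t}\bY_k$.

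\subsection{Entropy and Almost-Periods}

Let $\rho:=\sqrt\varepsilon$. For a finite signed measure $\nu$, define
\[
\|\nu\|_*^2:=\sum_{k\ge0}2^{-k}\|\nu*\gamma_{2^{-k}\rho}\|_1^2 .
\]
This norm is translation invariant, and convolution with a probability measure does not increase it. Therefore
\[
d_t(a):=\|\mu_t*\delta_a-\mu_t\|_*
\]
is even and subadditive in $a$, and nonincreasing in $t$. We think of $a$ as an almost-period of $\mu_t$ when $d_t(a)$ is small. The corresponding \emph{entropy deficit} is
\[
\Phi_t:=\sum_{k\ge0}2^{-k}\Big(\tfrac l2\log(4\pi e)-h(\mu_t*\gamma_{2^{-k}\rho})\Big).
\]

\begin{lemma}[Entropy Deficit]\label{lem:deficit}
The sequence $\Phi_t$ is nonnegative and nonincreasing, and
\begin{equation}\label{eq:deficit}
\Phi_t\le C-2h(\mu_t*\gamma_\rho)\le C+l\log(1/\varepsilon).
\end{equation}
Moreover, for $s\le t$,
\begin{equation}\label{eq:pinsker}
\E\|\mu_s*\delta_{\bS_t-\bS_s}-\mu_t\|_*^2\le2(\Phi_s-\Phi_t).
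\end{equation}
\end{lemma}

To separate coarse from fine structure, fix an even Schwartz probability density $\phi$ whose Fourier transform is supported in the unit ball. The normalized square of the Fourier transform of a real, even, smooth bump of small support is one example. For $r\ge\rho$, let $\phi_r:=r^{-l}\phi(\cdot/r)$ and
\[
\kappa:=\gamma_r*\phi_r,\qquad K_t:=\sup_{\|v\|=1}\|\partial_v(\mu_t*\kappa)\|_1 .
\]

\begin{lemma}[Smoothing]\label{lem:smoothing}
For every $r\ge\rho$ and $t\in\naturals_0$:
\begin{enumerate}[label=(\roman*)]
\item $|\int(f-f*\kappa)\,d\nu|\le Cr\|\nu\|_*$ for every $1$-Lipschitz $f$ and finite signed measure $\nu$;
\item $K_t\le1/r$, and $\|\partial_a(\mu_t*\kappa)\|_1\le Cd_t(a)$ if $\|a\|\le r$;
\item $\Phi_t\le C+2l\log(K_tr/\rho)$.
\end{enumerate}
\end{lemma}

\subsection{Stages, Blocks and Phases}

For $L\in\{1,2,4,\dots\}$, \emph{stage $L$} is the interval of times with $L\le1+\Phi_t<2L$. We fix a nonempty stage. By \eqref{eq:deficit},
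\begin{equation}\label{eq:epsL}
\varepsilon\le Ce^{-L/l}.
\end{equation}
In this stage, we use the parameters
\begin{align*}
\Lambda&:=L\varepsilon^{-2^{-l}},&
\tau_i&:=\varepsilon^2\Lambda^{2^{i-1}}\quad(1\le i\le l),\\
r&:=\tau_l/\varepsilon=\rho L^{2^{l-1}},&
\omega&:=\varepsilon/(r\sqrt L).
\end{align*}
Up to powers of $L$, we have $\tau_l=\varepsilon^{3/2}$ and $\omega^2=\varepsilon$. Thus \eqref{eq:epsL} ensures, for small $\varepsilon$, that
\begin{equation}\label{eq:order}
\varepsilon^2\le\tau_1\le\dots\le\tau_l\le\omega^2\le\varepsilon .
\end{equation}
We measure a translation $a$ by its \emph{cost}
\[
D_t(a):=\big(\|a\|^2+d_t(a)^2/L\big)^{1/2},
\]
which is again even, subadditive and nonincreasing in $t$. We measure time by the \emph{clock}
\[
b_t:=\E\|\bS_t\|^2+\textstyle\sum_{k<t}\E\|\bz_{k+1}-\bz_k\|-\Phi_t/L .
\]
Each of its three terms, taken with its sign, is nondecreasing and varies by at most one over the stage. A \emph{$\tau$-block} is an interval of the stage on which the clock varies by at most $\tau$. For $\tau\le1$, every interval of the stage splits into at most $4/\tau$ such blocks.

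\begin{lemma}[Phases]\label{lem:phases}
Consider a $\tau$-block with first time $s$. Each time $t$ in it can be given a \emph{phase} $p_t\in\reals^l$ with
\begin{equation}\label{eq:phase}
\|p_t\|^2\le2\tau,\qquad \E D_s(\bS_t-\bS_s-p_t)^2\le8\tau ,
\end{equation}
such that, for all $t,t'$ in the block and all $a\in\reals^l$,
\begin{multline}\label{eq:compare}
\W(Q_t,Q_{t'})\le(1+K_s)\tau+2\|p_t-p_{t'}-a\|\\
+Cr\sqrt L\,\big(\sqrt\tau+D_s(a)\big).
\end{multline}
\end{lemma}

\subsection{Collecting Almost-Periods}

We go through the times of the stage in increasing order and maintain a list $a_1,\dots,a_j$, which is initially empty. Let $V_j$ be its span. At time $t$, for as long as $j<l$ and some vector $a$ satisfies
\begin{equation}\label{eq:greedy}
\dist(a,V_j)\ge\varepsilon,\qquad D_t(a)^2\le\frac{\tau_{j+1}}{\varepsilon}\dist(a,V_j),
\end{equation}
we append one such vector. \emph{Epoch $j$} is the interval of times at which this procedure ends with a list of length $j$. There are at most $l+1$ epochs in the stage.

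\begin{lemma}[Size of an Epoch]\label{lem:epoch}
There is a constant $C_0$, depending only on $l$, such that each epoch of stage $L$ contains at most $C\varepsilon^{-2}/\Lambda=C\varepsilon^{-\alpha}/L$ elements of any $C_0\varepsilon$-separated set.
\end{lemma}

The factor $1/L$ is summable over the stages. This is why no logarithm appears in Theorem~\ref{thm:packing}.

\section{Anchor Pruning Algorithm}\label{sec:algorithm}

The almost-periods are needed only in the analysis. Alg.~\ref{alg:prune} uses nothing but distances between the anchors of a given tube. For discrete anchors, each distance is the value of a finite linear program.

\begin{algorithm}
\caption{Anchor Pruning}\label{alg:prune}
\KwIn{Tube $(\mathbb B(\widehat P_t,\varepsilon_t))_{t\in\naturals_0}$ of radius at most $\varepsilon$ with finitely many anchors}
\KwOut{Pruned tube}
$\mathcal A\gets\emptyset$\;
\For{each anchor $P$ of the input}{
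\eIf{some $P'\in\mathcal A$ has $\W(P,P')\le3\varepsilon$}{
Replace every ball $\mathbb B(P,\varepsilon_t)$ by $\mathbb B(P',\varepsilon_t+\W(P,P'))$\;
}{
$\mathcal A\gets\mathcal A\cup\{P\}$\;
}
}
\end{algorithm}

For bounded laws, a suitable input is the tube of \cite[Alg.~7]{gracia}, learned at all times up to a long enough horizon from sufficiently many trajectories. Pruning reduces what the planner stores. It does not reduce the data needed to learn the input.

\subsection{Theoretical Analysis}

\begin{theorem}[Soundness and Size of the Pruned Tube]\label{thm:prune}
Let System~\eqref{eq:system} have spread at most $\sigma$, and let $\varepsilon\le\sigma$. The output of Alg.~\ref{alg:prune} has radius at most $4\varepsilon$. Whenever the input is sound, the output is sound and has at most $C(\sigma/\varepsilon)^\alpha$ anchors.
\end{theorem}

In particular, a learned tube keeps its confidence level. Theorems~\ref{thm:lower} and~\ref{thm:packing} together answer Problem~\ref{problem}.

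\begin{theorem}[Worst-Case Number of Anchors]\label{thm:main}
For every $l\ge1$, there are $c,C>0$ such that, for all $0<\varepsilon\le\sigma$,
\[
c\,(\sigma/\varepsilon)^{2-2^{-l}}\le J_l(\sigma,\varepsilon)\le C\,(\sigma/\varepsilon)^{2-2^{-l}} .
\]
\end{theorem}

Equivalently, the best radius that $J$ anchors can guarantee is of order $\sigma J^{-1/\alpha}$. For a planar output, this is $\sigma J^{-4/7}$.

\section{Comparison With Simpler Rules}\label{sec:comparison}

We compare Theorem~\ref{thm:main} analytically with two other ways of reusing anchors. Table~\ref{tab} summarizes the outcome.

In \cite[Lemmas 3 and 5]{gracia}, an anchor learned at time $s$ serves time $t$ with a radius of at least
\begin{equation}\label{eq:source}
\E\|\bw_0\|\sum_{\min(s,t)\le k<\max(s,t)}\|M\Acl^kG\| .
\end{equation}

\begin{example}\label{ex}
Take $n=l=1$, $M=G=1$, $\be_0=0$ and $\Acl=1-\eta$ with $0<\eta\le1/2$. Let $\bw_t=\pm\sqrt\eta$ with equal probability. The spread is at most one. For $k\le1/\eta$, each step contributes at least $\sqrt\eta/4$ to \eqref{eq:source}. Two times in $[0,1/\eta]$ that share an anchor at radius $\varepsilon$ therefore differ by at most $8\varepsilon/\sqrt\eta$. The formula thus requires at least $1/(\eta+8\varepsilon\sqrt\eta)$ anchors, which is unbounded as $\eta\to0$.
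\end{example}

One could sharpen \eqref{eq:source} and still let each anchor serve the times around it. This gives a uniform bound, but not the optimal one.

\begin{proposition}[Anchors on Intervals]\label{prop:interval}
If the times served by each anchor must form an interval, then the answer to Problem~\ref{problem} lies between $c(\sigma/\varepsilon)^2$ and $9(\sigma/\varepsilon)^2$.
\end{proposition}

Hence, in the worst case, an optimal tube has to return to anchors that it has already left.

\begin{table}[t]
\caption{Worst-case order of the number of anchors}\label{tab}
\centering
\begin{tabular}{l|ccc}
\toprule
Rule & $l=1$ & $l=2$ & $l=3$\\
\midrule
Radius formula of \cite{gracia} & \multicolumn{3}{c}{unbounded}\\
Best rule with intervals & $(\sigma/\varepsilon)^2$ & $(\sigma/\varepsilon)^2$ & $(\sigma/\varepsilon)^2$\\
Best rule overall & $(\sigma/\varepsilon)^{3/2}$ & $(\sigma/\varepsilon)^{7/4}$ & $(\sigma/\varepsilon)^{15/8}$\\
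\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have shown that, over stable linear systems with an $l$-dimensional output and spread at most $\sigma$, a sound tube of radius $\varepsilon$ needs on the order of $(\sigma/\varepsilon)^{2-2^{-l}}$ anchors in the worst case. Sliding lattices force this number, an entropy argument shows that nothing forces more, and greedy pruning attains it. We have not determined the exponent when the state dimension is also fixed. For $lq$ states, our bounds place it between $\alpha\cdot2q/(2q+1)$ and $\alpha$.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:odometer}]
Each coordinate is centered, with variance at most $\Delta_i^2/T_i=1/T$. Let $k:=t'-t$.

Suppose that $k\le T_l/2$. Since $T_0=1$, there is an $i\in\{1,\dots,l\}$ with $T_{i-1}/2\le k\le T_i/2$. The $i$-th marginals of $\pi_t$ and $\pi_{t'}$ are supported on $\Delta_i(\mathbb Z-t/T_i)$ and $\Delta_i(\mathbb Z-t'/T_i)$. The distance between these sets is $\Delta_ik/T_i=\lambda k/T_{i-1}\ge\lambda/2$, and it bounds $\W(\pi_t,\pi_{t'})$ from below.

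Suppose that $k>T_l/2$. Let $\varrho$ be the modulus of the characteristic function, at frequency one, of the first coordinate of $\bw$. Since $T_1=m\ge2$ and $\Delta_1\le1/2$, \eqref{eq:odometer} gives
\[
1-\varrho^2=\frac2m\Big(1-\frac1m\Big)(1-\cos\Delta_1)\in\Big[\frac1{3T},\frac1T\Big].
\]
Hence $1-\varrho\ge1/(6T)$ and $\varrho^T\ge1/2$. The map $x\mapsto e^{\mathrm ix_1}$ is $1$-Lipschitz, so
\[
\W(\pi_t,\pi_{t'})\ge\varrho^t-\varrho^{t'}\ge k(1-\varrho)\varrho^T\ge\frac{k}{12T}\ge\frac\lambda{24}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realization}]
Let $\eta:=q\chi^{1/q}/(eT)\in(0,1)$. Use $l$ identical decoupled subsystems with $q$ states, one per coordinate of $\bw$. The matrix of a subsystem has $1-\eta$ on its diagonal, $\eta$ on its first subdiagonal and zeros elsewhere, so it is stable. The disturbance enters the first state, and the output is the sum of the $q$ states. By the binomial theorem, $M\Acl^kG=g_kI_l$, where $g_k$ is the probability of fewer than $q$ successes in $k$ independent trials with success probability $\eta$.

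The sum $\sum_kg_k$ is the expected time of the $q$-th success, which is $q/\eta$. Since $g_k^2\le g_k$, the stationary variance is at most $lq/(T\eta)=el\chi^{-1/q}$. The transient is zero. For $k\le T$, we have $1-g_k\le\binom kq\eta^q\le(eT\eta/q)^q=\chi$. Coupling the two sums through the same disturbances yields, for $t\le T$,
\[
\W(Q_t,\pi_t)^2\le\frac lT\sum_{k<t}(1-g_k)^2\le l\chi^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x:=\sigma/\varepsilon$. Every tube has an anchor, so we may assume that $x$ exceeds a constant depending on $l$. If $q\ge\log x$, then $x^{-\alpha/(2q+1)}\ge1/e$. This proves the last sentence of the theorem, and shows that it suffices to treat $q\le\lceil\log x\rceil$.

Apply Lemma~\ref{lem:realization} to the odometer with $\chi:=\lambda/(100\sqrt l)$. The laws $Q_0,\dots,Q_T$ are at mutual distance at least $\lambda/24-\lambda/50>\lambda/50$. A sound tube of radius at most $\lambda/100$ therefore has at least $T+1$ anchors. The spread divided by $\lambda/100$ is at most $C_1\lambda^{-(2q+1)/(2q)}$, where $C_1$ depends only on $l$.

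Choose the largest $m$ for which this bound is at most $x$. For large $x$, we have $m\ge2$, and maximality gives
\[
T=\lambda^{-\alpha}\ge c\,x^{\alpha\cdot2q/(2q+1)}\ge cx\ge q .
\]
Thus Lemma~\ref{lem:realization} does apply. Multiplying $M$ by $100\varepsilon/\lambda$ gives the required system.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
Each density $\mu_t*\gamma_{2^{-k}\rho}$ has second moment at most $1+l\le2l$, so its entropy is at most $\frac l2\log(4\pi e)$. This entropy is nondecreasing in $t$. By \eqref{eq:dp}, it is at least $h(\mu_t*\gamma_\rho)-kl\log2$. Summing over $k$ gives the first inequality in \eqref{eq:deficit}. The second follows from $h(\mu_t*\gamma_\rho)\ge h(\gamma_\rho)\ge l\log\rho$.

Let $\bY:=\bS_t-\bS_s$ and $\gamma:=\gamma_{2^{-k}\rho}$. The density $\mu_t*\gamma$ is the mean of the random translate $\mu_s*\gamma*\delta_{\bY}$. The expected relative entropy of this translate with respect to its mean is $h(\mu_t*\gamma)-h(\mu_s*\gamma)$. Apply Pinsker's inequality, multiply by $2^{-k}$ and sum over $k$ to obtain \eqref{eq:pinsker}.
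\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
(i) Let $r_k:=2^{-k}r$. Since $\gamma_{r_{k-1}}=\gamma_{r_k}*\gamma_{\sqrt3r_k}$, we have the uniformly convergent expansion
\[
f-f*\kappa=(f-f*\phi_r)*\gamma_r+\sum_{k\ge1}(f-f*\gamma_{\sqrt3r_k})*\gamma_{r_k}.
\]
The functions in parentheses are bounded by $Cr$ and $Cr_k$, respectively. Also, $\|\nu*\gamma_{r_k}\|_1\le\|\nu*\gamma_{2^{-k}\rho}\|_1$ because $r\ge\rho$. The integral is therefore at most $Cr\sum_{k\ge0}2^{-k}\|\nu*\gamma_{2^{-k}\rho}\|_1$ in absolute value. The Cauchy--Schwarz inequality gives (i).

(ii) The first claim holds because $\|\partial_v\gamma_r\|_1\le1/r$ for unit vectors $v$. For the second, use the convention $\hat u(\xi)=\int e^{-\mathrm i\xi\cdot x}u(x)\,dx$ and define $\psi$ by
\[
\hat\psi(\xi):=\frac{\mathrm i\,\xi\cdot a}{e^{-\mathrm i\xi\cdot a}-1}\,\hat\phi(r\xi).
\]
On the support of $\hat\phi(r\,\cdot)$, we have $|\xi\cdot a|\le1$, so the fraction extends smoothly there. The function $\hat\psi(\cdot/r)$ is supported in the unit ball, and its derivatives of each order are bounded uniformly over $\|a\|\le r$. Hence $\|\psi\|_1\le C$. By construction, $\partial_a\phi_r=\psi*(\delta_a-\delta_0)$. It follows that
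\[
\|\partial_a(\mu_t*\kappa)\|_1\le C\|(\mu_t*\delta_a-\mu_t)*\gamma_r\|_1\le Cd_t(a).
\]

(iii) The density $\kappa$ is the convolution of $\gamma_\rho$ with a probability measure. By scaling, $h(\kappa)-h(\gamma_\rho)\le l\log(r/\rho)+C$. Inequalities \eqref{eq:dp} and \eqref{eq:sobolev} then give
\begin{align*}
h(\mu_t*\gamma_\rho)&\ge h(\mu_t*\kappa)-l\log(r/\rho)-C\\
&\ge-l\log(K_tr/\rho)-C .
\end{align*}
Substitute this into \eqref{eq:deficit}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
Fix $t$ in the block, let $\bY:=\bS_t-\bS_s$, and define
\[
F(y):=\big(\|y\|^2+\|\mu_s*\delta_y-\mu_t\|_*^2/L\big)^{1/2}.
\]
By \eqref{eq:pinsker}, $\E F(\bY)^2\le2(b_t-b_s)\le2\tau$. Choose $p_t$ with $F(p_t)^2\le2\tau$. Translation invariance and the triangle inequality give $D_s(y-p_t)\le F(y)+F(p_t)$, which proves \eqref{eq:phase}. We also have
\begin{equation}\label{eq:translate}
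\|\mu_s*\delta_{p_t}-\mu_t\|_*\le\sqrt{2L\tau}.
\end{equation}

For \eqref{eq:compare}, note that $\E\|\bz_t-\bz_{t'}\|\le\tau$, so $\W(Q_t,Q_{t'})\le\tau+\W(\mu_t,\mu_{t'})$. Let $f$ be $1$-Lipschitz and write $f=f*\kappa+g$.

We treat $f*\kappa$ first. Let $u:=\mu_s*\kappa$ and $\varphi(y):=\int f(x+y)u(x)\,dx$. Placing one derivative on $f$ and one on $u$ shows that $|\partial_v^2\varphi|\le K_s$ for every unit vector $v$. Since $\bY$ is centered and $\E\|\bY\|^2\le\tau$, Taylor's formula shows that $\int f*\kappa\,d\mu_t=\E\varphi(\bY)$ is within $K_s\tau/2$ of $\varphi(0)$. The same holds for $t'$, so this part contributes at most $K_s\tau$.

For $g$, pass through the measures
\[
\mu_t,\quad\mu_s*\delta_{p_t},\quad\mu_s*\delta_{p_{t'}+a},\quad\mu_s*\delta_{p_{t'}},\quad\mu_{t'} .
\]
Since $g$ is $2$-Lipschitz, the second step changes its integral by at most $2\|p_t-p_{t'}-a\|$. In the norm $\|\cdot\|_*$, the first and last steps have size at most $\sqrt{2L\tau}$ by \eqref{eq:translate}, and the third has size $d_s(a)\le\sqrt LD_s(a)$. Lemma~\ref{lem:smoothing}(i) bounds these three contributions. Taking the supremum over $f$ proves \eqref{eq:compare}.
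\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Consider a nonempty epoch $j$. For $i\le j$, let
\[
\beta_i:=\dist(a_i,V_{i-1}),\qquad R_i:=\sqrt{\tau_i\beta_i/\varepsilon}.
\]
Costs do not increase with time. By \eqref{eq:greedy}, every time $s$ of the epoch therefore satisfies
\begin{equation}\label{eq:sizes}
\varepsilon\le\beta_i\le\|a_i\|\le D_s(a_i)\le R_i=\frac{\tau_i}{\varepsilon}\cdot\frac{\beta_i}{R_i}\le\frac{\tau_i}\varepsilon\le r .
\end{equation}
With $\theta:=\prod_{i\le j}\beta_i/R_i\in(0,1]$, it follows that
\begin{equation}\label{eq:product}
\prod_{i\le j}\frac{R_i}{\varepsilon}=\theta\prod_{i\le j}\frac{\tau_i}{\varepsilon^2}=\theta\Lambda^{2^j-1}.
\end{equation}

\emph{Step 1: separated times give disjoint sets.}
Consider a $\tau$-block of the epoch with first time $s$, and a number $\zeta$, such that
\begin{equation}\label{eq:conditions}
K_s\tau\le C\varepsilon,\qquad\sqrt\tau\le\zeta\le\omega .
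\end{equation}
We choose $\tau$ and $\zeta$ in Steps 2 and 3. Let
\[
\Gamma:=\Big\{\sum_{i\le j}k_ia_i:\ k_i\in\mathbb Z,\ 0\le k_i\le\zeta/R_i\Big\},
\]
and let $U_t$ be the open $\varepsilon/2$-neighborhood of $p_t+\Gamma$. An integer combination of the $a_i$ whose last nonzero coefficient has index $i$ is at distance at least $\beta_i\ge\varepsilon$ from $V_{i-1}$. Distinct coefficient vectors thus give points of $\Gamma$ that are at least $\varepsilon$ apart, and
\begin{equation}\label{eq:volume}
\operatorname{vol}(U_t)\ge c\,\varepsilon^l\prod_{i\le j}\frac\zeta{R_i}=\frac{c\,\varepsilon^{l-j}\zeta^j}{\theta\Lambda^{2^j-1}} .
\end{equation}
Suppose that $U_t$ and $U_{t'}$ intersect. Then $\|p_t-p_{t'}-a\|<\varepsilon$ for some $a\in\Gamma-\Gamma$, and $D_s(a)\le l\zeta$ by subadditivity. Since $r\sqrt L\,\omega=\varepsilon$ and $\tau\le\omega^2\le\varepsilon$, \eqref{eq:compare} gives $\W(Q_t,Q_{t'})\le C_0\varepsilon$. This defines $C_0$. Within the block, the times of a $C_0\varepsilon$-separated set therefore have disjoint sets $U_t$.

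\emph{Step 2: epochs $j<l$.}
Take $\tau:=\tau_{j+1}$ and $\zeta:=\sqrt\tau$. Conditions \eqref{eq:conditions} hold by \eqref{eq:order} and because $K_s\tau\le\tau_l/r=\varepsilon$. No vector satisfies \eqref{eq:greedy} at time $s$, so
\[
\dist(y,V_j)\le\varepsilon+\varepsilon D_s(y)^2/\tau\qquad\text{for all }y\in\reals^l .
\]
Apply this to $y=\bS_t-\bS_s-p_t$, which has mean $-p_t$. By Jensen's inequality and \eqref{eq:phase}, $\dist(p_t,V_j)\le9\varepsilon$. Since $\zeta\ge\varepsilon$, all the sets $U_t$ lie in
\[
\{x:\ \|x\|\le C\zeta,\ \dist(x,V_j)\le10\varepsilon\},
\]
which has volume at most $C\zeta^j\varepsilon^{l-j}$. By \eqref{eq:volume}, a block contains at most $C\Lambda^{2^j-1}$ separated times. The epoch splits into at most $4/\tau=4\varepsilon^{-2}\Lambda^{-2^j}$ blocks, which gives the bound $C\varepsilon^{-2}/\Lambda$.

\emph{Step 3: epoch $l$.}
The matrix $\Xi$ with columns $a_i/R_i$ has columns of norm at most one, and $|\det\Xi|=\theta$. By Cramer's rule and Hadamard's inequality, every unit vector is a combination of these columns with coefficients of modulus at most $1/\theta$. Lemma~\ref{lem:smoothing}(ii) and \eqref{eq:sizes} give $\|\partial_{a_i}(\mu_s*\kappa)\|_1\le C\sqrt LR_i$. Hence
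\[
K_s\le C\sqrt L/\theta
\]
throughout the epoch. Combining this with Lemma~\ref{lem:smoothing}(iii), $L\le1+\Phi_s$ and $r/\rho=L^{2^{l-1}}$, we obtain
\begin{equation}\label{eq:theta}
\theta\le CL^Ce^{-L/(2l)} .
\end{equation}

Take $\tau:=\theta\omega^2$ and $\zeta:=\omega$. Conditions \eqref{eq:conditions} hold because $\omega^2=\varepsilon L^{-2^l-1}$. The smallest singular value of $\Xi$ is at most $\theta^{1/l}$, so some unit vector $v$ has $|v\cdot a_i|\le\theta^{1/l}R_i$ for all $i$. Also, $\|p_t\|\le\sqrt{2\theta}\,\omega$ and $\varepsilon\le\omega$. All the sets $U_t$ therefore lie in
\[
\{x:\ \|x\|\le C\omega,\ |v\cdot x|\le C\theta^{1/(2l)}\omega+\varepsilon\},
\]
which has volume at most $C\omega^l(\theta^{1/(2l)}+\varepsilon/\omega)$. Divide by \eqref{eq:volume} and multiply by the bound $4/(\theta\omega^2)$ on the number of blocks. Since $\Lambda^{2^l}=L^{2^l}/\varepsilon$, the number of separated times in the epoch is at most
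\[
C\frac{\Lambda^{2^l-1}}{\omega^2}\Big(\theta^{1/(2l)}+\frac\varepsilon\omega\Big)\le\frac{C\varepsilon^{-2}}{\Lambda}\,L^C\big(\theta^{1/(2l)}+\sqrt\varepsilon\big).
\]
By \eqref{eq:epsL} and \eqref{eq:theta}, the factor $L^C(\theta^{1/(2l)}+\sqrt\varepsilon)$ is bounded by a constant that depends only on $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
By scaling, let $\sigma=1$. Let $\varepsilon_0\le1$, depending only on $l$, be such that \eqref{eq:order} holds for all $\varepsilon\le\varepsilon_0$. Sum the bound of Lemma~\ref{lem:epoch} over the epochs and over $L=1,2,4,\dots$. This shows that a $C_0\varepsilon$-separated set has at most $C\varepsilon^{-\alpha}$ elements when $\varepsilon\le\varepsilon_0$. For a general $\varepsilon\le1$, apply this with $\varepsilon\min\{\varepsilon_0,1/C_0\}$ in place of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
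Each radius grows at most once, by at most $3\varepsilon$. By the triangle inequality, each new ball contains the one it replaces, so soundness is preserved. For each anchor in $\mathcal A$, choose a time at which it is the center of the input tube. If the input is sound, the true laws at two such times are more than $3\varepsilon-2\varepsilon$ apart. Theorem~\ref{thm:packing} bounds their number.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take an $\varepsilon$-separated set of maximum size, which exists by Theorem~\ref{thm:packing}. Every $Q_t$ is within $\varepsilon$ of the law at one of its times, so these laws can serve as anchors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
For the upper bound, let $\sigma=1$. The nondecreasing sequence $\E\|\bS_t\|^2+\sum_{k<t}\E\|\bz_{k+1}-\bz_k\|$ stays in $[0,2]$. Time therefore splits into at most $8/\varepsilon^2+1$ intervals on which it varies by at most $\varepsilon^2/4$. Within an interval, $\W(Q_s,Q_t)\le\varepsilon/2+\varepsilon^2/4\le\varepsilon$.

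For the lower bound, let $T$ be large and $\lambda:=T^{-1/2}$. Let the first coordinate of $\bw$ be $\pm\lambda$ with equal probability, and let the others be zero. By parity, $\W(\pi_t,\pi_{t+1})\ge\lambda$. Apply Lemma~\ref{lem:realization} with $\chi:=\lambda/(4\sqrt l)$ and $q:=\lceil\log(1/\chi)\rceil$. The system has spread at most $e\sqrt l$, and $\W(Q_t,Q_{t+1})\ge\lambda/2$ for $t<T$. At radius $\lambda/5$, no two consecutive times up to $T$ can share an anchor, so $T+1$ intervals are needed. Take $T:=\lfloor\sigma^2/(25e^2l\varepsilon^2)\rfloor$ and rescale $M$. When $\sigma/\varepsilon$ is bounded, the claim holds after decreasing $c$.
\end{proof}

\end{document}
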